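# The Price of Monotonicity in Inconsistency Measures for Databases

Claude

*Autonomous unpublished manuscript*

## Abstract

Can inconsistency be measured both rationally and efficiently when the integrity constraints are part of the input? Livshits et al. proposed four properties for inconsistency measures. For a fixed set of denial constraints and tuple deletions, they gave a polynomial-time measure that has all four, with a continuity constant equal to the width of the constraints. We determine how much of this survives in combined complexity. We consider unit-cost deletions and acyclic denial constraints with integer comparisons, for which consistency is easy to test. Without monotonicity and invariance under equivalence, the same constant is achievable in polynomial time. With monotonicity, assuming the Exponential Time Hypothesis, no polynomial-time positive measure has a constant bounded by any function of the width, or by $2^{o(\sqrt b)}$, where $b$ is the bit length of the constraints. On the other hand, we construct a polynomial-time measure with all four properties and constant $2^{O(b)}$. Finally, a constant bounded by a computable function of the width is achievable in polynomial time for every class of denial constraints with a polynomial-time consistency test if and only if FPT = W[P].

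## 1 Introduction

A cleaning system that reports progress needs a number that says how inconsistent the database is. Livshits et al. [1] ask four things of this number:

- It should be positive on inconsistent databases (*positivity*).
- It should not drop when the constraints become stricter (*monotonicity*).
- Some operation should always reduce it (*progression*).
- The best operation on any inconsistent database should achieve at least a $1/\delta$ fraction of what any operation achieves elsewhere (*$\delta$-continuity*).

Their main positive result [1, Theorem 2] concerns Denial Constraints (DCs) and tuple deletions. The linear relaxation $\mathcal I^{\mathsf{lin}}_{\mathcal R}$ of the minimum repair has all four properties, and $\delta$ is the *width*, that is, the largest number of relational atoms in a DC.

This measure is tractable in data complexity. Its computation lists the minimal violations, so the exponent of the running time grows with the width. For general DCs, some such dependence is expected, as even testing consistency is hard. But for *acyclic* DCs, consistency can be tested in time polynomial in both the database and the constraints. We ask whether a rational measure can be computed equally fast.

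**Example 1.** Over the schema Transfer(From, To), consider the acyclic DCs
$$\sigma_1:\ \forall t\,\neg(t.\mathsf{From}=t.\mathsf{To}),\qquad \sigma_2:\ \forall t,t'\,\neg(t.\mathsf{To}=t'.\mathsf{From}).$$
The first forbids transfers from an account to itself. The second forbids an account to both receive and send, so it is stricter. A natural way to speed up $\mathcal I^{\mathsf{lin}}_{\mathcal R}$ is to count a fact once for every atom that it matches, since the linear program can then be separated by dynamic programming. On the database with the single fact Transfer(1,1), this gives $1$ for $\sigma_1$ but only $1/2$ for $\sigma_2$. Monotonicity is lost. ∎

We show that this defect cannot be repaired at a reasonable price, by any measure.

**Contributions.** Operations are unit-cost deletions, values are integers, and $\|\Sigma\|$ is the bit length of the constraint set $\Sigma$.

**(1) A lower bound for all measures.** Assume the Exponential Time Hypothesis (ETH). Over one fixed schema, no polynomial-time positive and monotone measure for acyclic DCs has $\delta$ bounded by a function of the width. Nor can $\delta$ be polynomial in $\|\Sigma\|$, or even $2^{o(\sqrt{\|\Sigma\|})}$ (Theorem 1). The bound concerns the class of all acyclic DCs. For any fixed width, $\mathcal I^{\mathsf{lin}}_{\mathcal R}$ remains tractable.

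**(2) A measure with an exponential constant.** Unconditionally, acyclic DCs have a polynomial-time measure with all four properties and $\delta=2^{O(\|\Sigma\|)}$ (Theorem 2). Under ETH, the best constant is therefore $2^{\|\Sigma\|^{\Theta(1)}}$. Without monotonicity and its special case, invariance under equivalence, the width suffices (Proposition 1).

**(3) The exact complexity assumption.** Every class of DCs with a polynomial-time consistency test has a polynomial-time rational measure, with $\delta$ bounded by a computable function of the width, if and only if FPT = W[P] (Theorem 3).

**Other related work.** Postulates for inconsistency measures, and the complexity of particular measures, have been studied for knowledge bases [2, 3] and for databases [4, 5]. Minimum repairs, and the closely related resilience problem, have been classified in data complexity for several kinds of constraints [6, 7]. Hannula [8] studies combined complexity for consistent query answering. We know of no earlier lower bound for inconsistency measures that is driven by monotonicity in the constraints. A similar phenomenon is known in mechanism design, where truthfulness can make approximation harder [9].

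Our reduction uses Marx's hashing construction for monotone circuits [10]. It also uses dispersers to amplify a gap, as in the work of Umans [11] and, with expanders, Eickmeyer et al. [12]. The new step is to apply these tools to a circuit and to its dual at once, obtaining two constraint sets whose order under *any* rational measure with a small constant reveals the answer. Our upper bounds build on the argument of [1, Theorem 2]. They also use the standard device of running a parameterized algorithm only when the input is large enough to pay for it (see [10, Section 2]).

Section 2 gives the terminology. Sections 3 and 4 present basic measures and their properties. Section 5 states the main results, and Section 6 lists open problems. The theorems are proved in the Appendix.

## 2 Preliminaries

**Relational model.** The schema is fixed, and values are integers written in binary. A database $D$ maps a finite set of integer identifiers to facts. We write $|D|$ for the number of identifiers, $\|D\|$ for the bit length of $D$, and $D-i$ for the result of deleting the identifier $i$. We write $[n]$ for $\{0,\dots,n-1\}$.

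**Constraints.** A DC $\sigma$ has the form
$$\forall t_1\in R_1\cdots\forall t_d\in R_d\ \neg(P_1\wedge\dots\wedge P_m),\qquad d\ge1.$$
Each predicate compares an attribute of a tuple variable with a constant or with an attribute of a tuple variable, using one of $=,\ne,<,>,\le,\ge$. A *match* of $\sigma$ in $D$ maps the variables to identifiers of facts of the appropriate relations, not necessarily injectively, so that all predicates hold. We have $D\models\sigma$ if there is no match. We write $\Sigma'\models\Sigma$ if every database that satisfies $\Sigma'$ satisfies $\Sigma$.

The *width* $w(\sigma)$ is $d$, and $w(\Sigma)$ is the maximum width in $\Sigma$. Variables are listed and numbered in binary, so $w(\sigma)\log w(\sigma)=O(\|\sigma\|)$.

Join two distinct variables by an edge if some predicate compares them. The DC is *acyclic* if the resulting graph is a forest. In particular, every DC with two variables is acyclic, including functional dependencies and all constraints in the experiments of [1].

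**Complexity.** Polynomial time means polynomial in $\|\Sigma\|+\|D\|$. A class of finite sets of DCs is *checkable* if $D\models\Sigma$ can be decided in polynomial time for $\Sigma$ in the class.

Acyclic sets form a checkable class, by dynamic programming in the style of Yannakakis [13]. In fact, given weights on the facts, we can find a match of least total weight, counted with multiplicity. Root each tree, and compute bottom-up, for each variable and fact, the least weight of a match of the subtree that sends the variable to that fact.

ETH [14] states that for some $\varepsilon>0$, 3SAT on $v$ variables cannot be solved in time $O(2^{\varepsilon v})$. For FPT, W[2] and W[P], see [15].

## 3 Inconsistency Measures

A *measure* for a class of constraint sets assigns a rational number $\mathcal I(\Sigma,D)\ge0$ to each $\Sigma$ in the class and each database $D$, and is zero when $D\models\Sigma$. Livshits et al. also require invariance under equivalence of constraints. We treat this as a special case of monotonicity.

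**Minimum repair.** $\mathcal I_{\mathcal R}(\Sigma,D)$ is the least number of deletions that make $D$ consistent.

**Linear programs.** A *violation scheme* of width $d$ assigns to each database $D$ a set of *violations*. Each violation is a nonempty multiset of at most $d$ identifiers, and the violations of $D-i$ are exactly those of $D$ that avoid $i$. Define
$$\mathrm{LP}(D)=\min\Big\{\sum_i x_i\ :\ 0\le x_i\le1,\ \ \sum_{i\in e}x_i\ge1\text{ for every violation }e\Big\}.$$
Taking the minimal inconsistent subsets as violations gives $\mathcal I^{\mathsf{lin}}_{\mathcal R}$. Taking the images of matches, with multiplicity, gives the measure of Example 1, which we call $\mathcal I_{\mathsf{match}}$.

**Prefixes.** Order $D$ by identifiers. The measure $\mathcal I_{\mathsf{pre}}(\Sigma,D)$ is the number of nonempty prefixes of $D$ that violate $\Sigma$.

## 4 Properties of Measures

The *drop* of the deletion of $i$ is $\Delta(\Sigma,D,i)=\mathcal I(\Sigma,D)-\mathcal I(\Sigma,D-i)$. The properties of [1] are as follows.

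> *Positivity:* If $D\not\models\Sigma$, then $\mathcal I(\Sigma,D)>0$.
>
> *Monotonicity:* If $\Sigma'\models\Sigma$, then $\mathcal I(\Sigma,D)\le\mathcal I(\Sigma',D)$.
>
> *$\delta$-continuity:* For all $\Sigma,D_1,i_1$ and every $D_2\not\models\Sigma$, there is $i_2$ with $\Delta(\Sigma,D_2,i_2)\ge\Delta(\Sigma,D_1,i_1)/\delta(\Sigma)$.
>
> *Progression:* If $D\not\models\Sigma$, then some deletion has a positive drop.

As in the proof of [1, Theorem 2], $D_2$ is inconsistent and $\delta\ge1$ may depend on $\Sigma$. A measure with all four properties is *rational with constant $\delta$*. Note that if all drops are at most $a$, and every inconsistent database has a drop of at least $b>0$, then positivity, progression and $(a/b)$-continuity hold.

The next lemma is the argument of [1, Theorem 2].

**Lemma 1.** *For a violation scheme of width $d$, we have $\mathrm{LP}(D)\le|D|$, and $0\le\mathrm{LP}(D)-\mathrm{LP}(D-i)\le1$ for all $i$. If $D$ has a violation, then this difference is at least $1/d$ for some $i$.*

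*Proof.* The all-ones vector is feasible. A solution for $D-i$ extends to $D$ by $x_i=1$. An optimal solution $x$ for $D$ restricts to a solution for $D-i$ of value $\mathrm{LP}(D)-x_i$. Every violation contains some $i$ with $x_i\ge1/d$. ∎

Giving up either monotonicity or continuity makes the task easy.

**Proposition 1.**

1. *For acyclic DCs, $\mathcal I_{\mathsf{match}}$ is computable in polynomial time and satisfies positivity, progression and $w(\Sigma)$-continuity.*
2. *For every checkable class, $\mathcal I_{\mathsf{pre}}$ is computable in polynomial time and satisfies positivity, monotonicity and progression. No deletion increases it. On an inconsistent database, deleting the last fact decreases it by exactly one.*

*Proof.* For the first part, the properties follow from Lemma 1. A match of least weight provides a separation oracle, so the ellipsoid method solves the program in polynomial time [16].

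For the second part, tractability, positivity and monotonicity are immediate. The prefix of $D-i$ that ends at $j$ is contained in the prefix of $D$ that ends at $j$, so deletions do not increase the count. Deleting the last fact removes the prefix $D$ itself and leaves the others unchanged. ∎

The measure $\mathcal I_{\mathsf{pre}}$ has no bounded continuity. Under $\sigma_1$ of Example 1, one violating fact followed by $n$ harmless facts allows a drop of $n+1$, while that fact alone allows a drop of only $1$.

| | Pos. | Mono. | Prog. | $\delta$ | PTime |
|---|---|---|---|---|---|
| $\mathcal I^{\mathsf{lin}}_{\mathcal R}$ [1] | ✓ | ✓ | ✓ | $w(\Sigma)$ | ✗ (under ETH) |
| $\mathcal I_{\mathsf{match}}$ | ✓ | ✗ | ✓ | $w(\Sigma)$ | ✓ |
| $\mathcal I_{\mathsf{pre}}$ | ✓ | ✓ | ✓ | unbounded | ✓ |
| $\mathcal I_{\mathsf{cap}}$ (Section 5.2) | ✓ | ✓ | ✓ | $2^{O(\Vert\Sigma\Vert)}$ | ✓ |

*Table 1: Properties for acyclic DCs, in combined complexity.*

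Continuity alone allows a measure to use a different scale for each $\Sigma$. Monotonicity ties the scales together.

**Proposition 2.** *Let $\mathcal I$ be a positive, monotone and $\delta$-continuous measure for a class that contains all acyclic sets. Let $\gamma$ be an acyclic DC violated by a database $D_0$ with a single fact. There are constants $c_1,c_2>0$ such that, for every $\Sigma$ in the class with $\gamma\in\Sigma$ and every $D$,*
$$\frac{c_1}{\delta(\Sigma)}\,\mathcal I_{\mathcal R}(\Sigma,D)\ \le\ \mathcal I(\Sigma,D)\ \le\ c_2\,\delta(\Sigma)\,\mathcal I_{\mathcal R}(\Sigma,D).$$

*Proof.* Let $\Sigma_\top$ consist of one DC per relation, stating that the relation is empty. Put $c_1=\mathcal I(\{\gamma\},D_0)>0$ and $c_2=\mathcal I(\Sigma_\top,D_0)$. As $\Sigma_\top\models\Sigma\models\{\gamma\}$, we have $c_1\le\mathcal I(\Sigma,D_0)\le c_2$.

Deleting the fact of $D_0$ has a drop of at least $c_1$. By continuity, every inconsistent database has a drop of at least $c_1/\delta(\Sigma)$. Applying such deletions until $D$ is consistent takes at least $\mathcal I_{\mathcal R}(\Sigma,D)$ steps, which gives the left inequality.

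Every drop on $D_0$ is at most $c_2$. By continuity with $D_2=D_0$, every drop on every database is at most $c_2\delta(\Sigma)$. Following a minimum repair gives the right inequality. ∎

## 5 Rationality in Combined Complexity

### 5.1 The Lower Bound

**Theorem 1.** *There is a schema with three relation symbols for which the following holds. Let $\mathcal I$ be a polynomial-time measure for acyclic DCs that satisfies positivity, monotonicity and $\delta$-continuity.*

1. *If $\delta(\Sigma)\le f(w(\Sigma))$ for some function $f$, then ETH fails. If $f$ is computable, then also FPT = W[2].*
2. *If $\delta(\Sigma)\le2^{o(\sqrt{\|\Sigma\|})}$, then ETH fails.*

The proof is in Appendix A. It does not follow by combining Proposition 2 with the hardness of approximating repairs. Indeed, Lemma 1 gives $\mathcal I_{\mathsf{match}}\le\mathcal I_{\mathcal R}\le w(\Sigma)\,\mathcal I_{\mathsf{match}}$, so $\mathcal I_{\mathcal R}$ *is* approximable within the width in polynomial time.

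Instead, from an instance of a hard problem we construct a database $D$ and two large acyclic sets $\Sigma_A$ and $\Sigma_B$.

- For a negative instance, $\Sigma_B\models\Sigma_A$. Hence $\mathcal I(\Sigma_A,D)\le\mathcal I(\Sigma_B,D)$.
- For a positive instance, $\Sigma_A$ entails a simple set $\Sigma_S$ that is expensive to repair, while $\Sigma_B$ is entailed by a simple set $\Sigma_H$ that is cheap to repair. Hence $\mathcal I(\Sigma_A,D)>\mathcal I(\Sigma_B,D)$.

Here "simple" means of small width for part 1, and of small bit length for part 2. Continuity is used only for $\Sigma_S$ and $\Sigma_H$. These sets depend on the unknown solution, and the reduction never constructs them.

### 5.2 A Measure with an Exponential Constant

**Theorem 2.** *Over every schema, there is a polynomial-time measure $\mathcal I_{\mathsf{cap}}$ for acyclic DCs that is rational with constant $\delta(\Sigma)=2^{O(\|\Sigma\|)}$.*

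We would like to sum $\mathcal I_{\mathsf{match}}$, with decreasing weights, over all short DCs entailed by $\Sigma$. This would be monotone, but we cannot test entailment efficiently. So we sum over *all* short DCs and cap each term by the position of the first counterexample to the entailment in a fixed enumeration. Evaluating a capped term requires only polynomially many candidates. The proof is in Appendix B.

### 5.3 More General Classes of Constraints

Theorem 1 assumes more than P ≠ NP. The next theorem shows that a parameterized assumption is necessary for its first part, and identifies the assumption when all checkable classes are considered.

**Theorem 3.** *The following are equivalent.*

1. *FPT = W[P].*
2. *Over every schema, every checkable class has a polynomial-time measure that is rational with a constant $\delta(\Sigma)\le f(w(\Sigma))$, for some computable $f$.*

The proof is in Appendix C.

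## 6 Concluding Remarks

In data complexity, the linear relaxation of [1] obtains monotonicity together with a continuity constant equal to the width. In combined complexity, under ETH, the constant for acyclic DCs must become exponential in a power of the length of the constraints.

Three questions remain. The first is the exact exponent, which lies between $\sqrt{\|\Sigma\|}$ and $\|\Sigma\|$. The second is whether invariance under equivalence, without full monotonicity, already forces a large constant. The third concerns acyclic DCs that use only equality joins, since our construction relies on order comparisons and constants.

## A Proof of Theorem 1

A *circuit* has labeled input nodes, binary AND and OR gates, and an output node reachable from every node. It is a *formula* if it is a tree. Several input nodes may share a label, and we view a circuit as a monotone function on sets of labels. It is *$k$-satisfiable* if some set of at most $k$ labels satisfies it. With parameter $k$, deciding this is W[2]-hard for formulas, as it includes Hitting Set, and W[P]-complete for circuits [10, 15].

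Fix a circuit $C$ with $m$ nodes and $k\ge2$. Let $\ell\ge2$ be an even integer, to be chosen later, and put
$$r=2^\ell,\qquad n=r^k,\qquad M=\sqrt r.$$
We require $n\ge m$, and take the labels of $C$ from $[n]$.

We first construct two circuits, then translate them into constraints, and finally compare the values of the measure.

### A.1 Two Circuits

The first lemma is Marx's construction [10], with polynomials as the hash functions.

**Lemma 2.** *In time $k^{O(k)}n^{O(1)}$, we can either conclude that $C$ is not $k$-satisfiable or construct a circuit $C'$, which is a formula if $C$ is, with these properties.*

- *Every set of size at most $k$ that satisfies $C$ also satisfies $C'$.*
- *If $C$ is not $k$-satisfiable, then no set of size at most $r$ satisfies $C'$.*

*Proof.* Choose a prime $q$ with $kr^2<q\le2kr^2$. The $k$ base-$r$ digits of $a\in[n]$ define a polynomial $p_a$ of degree less than $k$ over $\mathbb F_q$, and these polynomials are distinct. Define
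$$C'(X)=\bigwedge_{y\in\mathbb F_q}\ \bigvee_{T\in\mathbb F_q^k}C\big(\{a\in X: p_a(y)\text{ occurs in }T\}\big).$$
This uses $q^{k+1}\le(2k)^{k+1}n^4$ copies of $C$, each with some inputs set to false.

For the first property, let $T$ list the values of the satisfying set at $y$. For the second, let $|X|\le r$. Two distinct polynomials agree at fewer than $k$ points, and $kr^2<q$, so at some $y$ all members of $X$ have distinct values. For that $y$, each $T$ selects at most $k$ members of $X$, and no disjunct holds.

Finally, propagate the false constants. If the whole circuit becomes false, the first property shows that $C$ is not $k$-satisfiable. ∎

From now on we assume that $C'$ has been constructed. We use the following consequence of known extractor constructions.

**Dispersers.** *One can compute nonempty sets $\Gamma(a)\subseteq[M]$ for $a\in[n]$, each of size at most $\lambda$, such that $\Gamma(W)=\bigcup_{a\in W}\Gamma(a)$ has more than $3M/4$ elements whenever $|W|\ge r$. Either of the following can be achieved.*

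- *(D1) $\lambda\le(k\ell)^{O(1)}$, in time $n^{O(1)}$, uniformly in $k$ [17].*
- *(D2) For each fixed $k$, $\lambda=O(\ell)$, in time $n\cdot\ell^{O(1)}$ [18].*

Indeed, these papers give explicit extractors with $\lambda$ seeds that map every source on $k\ell$ bits with min-entropy $\ell$ to within distance $1/5$ of the uniform distribution on $\ell/2$ bits. Let $\Gamma(a)$ be the set of outputs on $a$, and apply the guarantee to the uniform distribution on $W$.

**Lemma 3.** *Given $\Gamma$, in time $k^{O(k)}n^{O(1)}$ we can construct a number $N\le n$ and circuits $A,B$ with labels in $[N]$, which are formulas if $C$ is, such that the following hold.*

- *(No) Suppose that $C$ is not $k$-satisfiable. If $X\subseteq[N]$ satisfies $A$, then every $Y\subseteq[N]$ with $|Y|\ge|X|$ satisfies $B$.*
- *(Yes) Suppose that $C$ is $k$-satisfiable. There are nonempty $S,H\subseteq[N]$ such that $S$ satisfies $A$, the set $H$ meets every set that satisfies $B$, and*
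$$\frac{N}{|S|\,|H|}\ge\frac{M}{3k^2\lambda^2}.$$

*There are two variants. In the* narrow *variant, $|S|\le k$. In the* short *variant, $N=M$ and $|S|,|H|\le k\lambda$.*

*Proof.* In both variants we choose nonempty sets $G_a,H_a\subseteq[N]$ for $a\in[n]$, and define
$$A(X)=C'(\{a:G_a\subseteq X\}),\qquad B(Y)=\neg\,C'(\{a:H_a\cap Y=\emptyset\}).$$
To obtain $A$, replace each input $a$ of $C'$ by the conjunction of $G_a$. To obtain $B$, interchange AND and OR in $C'$, and replace each input $a$ by the disjunction of $H_a$.

If $S_0$ satisfies $C$ and $|S_0|\le k$, put $S=\bigcup_{a\in S_0}G_a$ and $H=\bigcup_{a\in S_0}H_a$. By Lemma 2, $S$ satisfies $A$, and no set disjoint from $H$ satisfies $B$. It remains to bound the sizes and prove (No). Given $Y$, write $W=\{a:H_a\cap Y=\emptyset\}$. By Lemma 2, to prove (No) it suffices to show that $|W|\le r$.

*The short variant.* Let $N=M$ and $G_a=H_a=\Gamma(a)$. The size bounds are immediate. In the negative case, if $X$ satisfies $A$, then $\Gamma(a)\subseteq X$ for more than $r$ elements $a$. Hence $|Y|\ge|X|>3M/4$. Since $\Gamma(W)$ is disjoint from $Y$, it has fewer than $M/4$ elements, so $|W|<r$.

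*The narrow variant.* Let $N=n$ and $G_a=\{a\}$. Call $j\in[M]$ *light* if it belongs to $\Gamma(u)$ for at most $2n\lambda/M$ elements $u$. By counting, fewer than $M/2$ elements of $[M]$ are not light. Define
$$H_a=\{a\}\cup\{u\in[n]:\Gamma(u)\cap\Gamma(a)\text{ contains a light element}\}.$$
Then $|H_a|\le1+2n\lambda^2/M\le3n\lambda^2/M$, which gives the size bounds.

In the negative case, $|Y|\ge|X|>r$. If also $|W|>r$, then $\Gamma(Y)\cap\Gamma(W)$ has more than $M/2$ elements, and one of them is light. Thus $u\in H_a$ for some $u\in Y$ and $a\in W$, contradicting the definition of $W$. ∎

### A.2 From Circuits to Constraints

The schema is
$$\mathrm{Gate}(\mathsf{Blk},\mathsf{On},\mathsf{Left},\mathsf{Right}),\quad \mathrm{Link}(\mathsf{Blk},\mathsf{On},\mathsf{Lo},\mathsf{Hi},\mathsf{Ref}),\quad \mathrm{Item}(\mathsf{On},\mathsf{Lo},\mathsf{Hi}).$$
A fact is *on* if $\mathsf{On}=1$. Its *block* is the value of $\mathsf{Blk}$. Let $\Lambda$ be the set of DCs expressing the following conditions. It has constantly many DCs, each of width at most two.

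- (G0) In every fact, $\mathsf{On}$ is $0$ or $1$.
- (G1) A Gate fact that is on has $\mathsf{Left}\ge1$ or $\mathsf{Right}\ge1$.
- (G2) A Link or Item fact that is on has $\mathsf{Lo}=\mathsf{Hi}$.
- (G3) An Item fact that is on has $0\le\mathsf{Lo}<N$.
- (G4) Link satisfies the functional dependency $\mathsf{Blk}\,\mathsf{Ref}\to\mathsf{Lo}$.

A *kit* for block $t$ consists of the following five facts, for some $z<0$:
$$\mathrm{Gate}(t,0,0,0),\quad \mathrm{Gate}(t,1,1,0),\quad \mathrm{Gate}(t,1,0,1),$$
$$\mathrm{Link}(t,0,0,N-1,z),\quad \mathrm{Item}(0,z,N-1).$$
Five *kit variables* can require a kit. They use comparisons with constants and four equalities that form a path: three on $\mathsf{Blk}$, and one between $\mathsf{Ref}$ and $\mathsf{Lo}$.

For a circuit $F$ with labels in $[N]$, we define two DCs, $\alpha_F$ and $\beta_F$. Both have the kit variables and a variable $v$ for each node $v$ of $F$. The variable of a gate ranges over Gate. Both DCs have the following predicates.

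- For the output node $v$: $v.\mathsf{On}=1$.
- For an AND gate $v$ with children $v_1,v_2$: $v_1.\mathsf{On}\ge v.\mathsf{On}$ and $v_2.\mathsf{On}\ge v.\mathsf{On}$.
- For an OR gate $v$ with children $v_1,v_2$: $v_1.\mathsf{On}\ge v.\mathsf{Left}$ and $v_2.\mathsf{On}\ge v.\mathsf{Right}$.
- For an input node $v$ with label $c$: $v.\mathsf{Lo}\le c$ and $v.\mathsf{Hi}\ge c$.

In $\beta_F$, input variables range over Item, and there are no further predicates.

In $\alpha_F$, input variables range over Link. Each input variable $v$ has its own Item variable $v'$, with $v'.\mathsf{Lo}=v.\mathsf{Ref}$ and $v'.\mathsf{On}\ge v.\mathsf{On}$. Moreover, each gate has the same block as its children, and the output node has the same block as the first kit variable.

Both DCs are acyclic when $F$ is a formula.

For a database $E$, define two subsets of $[N]$:
$$Y(E)=\{u\in[N]:\mathrm{Item}(1,u,u)\in E\},$$
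$$X_t(E)=\{c\in[N]:\mathrm{Link}(t,1,c,c,u)\in E\text{ for some }u\in Y(E)\}.$$

**Lemma 4.** *Let $E\models\Lambda$.*

1. *$E$ violates $\alpha_F$ if and only if, for some $t$, $E$ contains a kit for block $t$ and $X_t(E)$ satisfies $F$.*
2. *$E$ violates $\beta_F$ if and only if $E$ contains a kit and $Y(E)$ satisfies $F$.*
3. *$|X_t(E)|\le|Y(E)|$ for every $t$.*

*Proof.* Consider a match of either DC. It provides a kit, say for block $t$. Call a node on if its image is on. By (G0) and (G1), an AND gate that is on has both children on, and an OR gate that is on has a child that is on.

Let an input node with label $c$ be on. By (G2), its image has $\mathsf{Lo}=\mathsf{Hi}=c$. For $\beta_F$, this gives $c\in Y(E)$. For $\alpha_F$, the image is in block $t$ and its Item fact is on, so (G2) and (G3) give $c\in X_t(E)$. By induction, every node that is on evaluates to true under the respective set. In particular, the output does.

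Conversely, evaluate $F$ on the respective set, and let $t$ be the block of the kit. Define a match as follows.

- Map a false gate to $\mathrm{Gate}(t,0,0,0)$.
- Map a true gate to $\mathrm{Gate}(t,1,1,0)$ if its first child is true, and to $\mathrm{Gate}(t,1,0,1)$ otherwise.
- Map a true input to the facts that witness the membership of its label.
- Map a false input to the Link and Item facts of the kit, or only to the Item fact in the case of $\beta_F$.

A node is then on exactly when it is true, and all predicates hold.

For part 3, choose a witness $u\in Y(E)$ for each $c\in X_t(E)$. By (G4), distinct elements $c$ have distinct witnesses. ∎

### A.3 The Reduction

Let $\Sigma_A=\Lambda\cup\{\alpha_A\}$ and $\Sigma_B=\Lambda\cup\{\beta_B\}$. The database $D$ consists of the following facts:

- for each $t\in[N]$, the kit for block $t$ with $z=-1-t$;
- for all $t,c\in[N]$, the fact $\mathrm{Link}(t,1,c,c,(c+t)\bmod N)$;
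- for each $u\in[N]$, the fact $\mathrm{Item}(1,u,u)$.

It satisfies $\Lambda$. Our algorithm accepts $(C,k)$ if and only if
$$\mathcal I(\Sigma_A,D)>\mathcal I(\Sigma_B,D).$$

**Negative instances.** Let $E\models\Lambda$ violate $\alpha_A$. By Lemma 4, $E$ contains a kit, some $X_t(E)$ satisfies $A$, and $|Y(E)|\ge|X_t(E)|$. By (No), $Y(E)$ satisfies $B$, so $E$ violates $\beta_B$. Hence $\Sigma_B\models\Sigma_A$. By monotonicity, the algorithm rejects.

**Positive instances.** Take $S$ and $H$ from (Yes). Write $\bigwedge S$ for a formula that is the conjunction of the labels in $S$, and define
$$\Sigma_S=\Lambda\cup\{\alpha_{\bigwedge S}\},$$
$$\Sigma_H=\Lambda\cup\{\forall v\in\mathrm{Item}\ \neg(v.\mathsf{On}=1\wedge v.\mathsf{Lo}=u)\ :\ u\in H\}.$$
Both sets are acyclic. Their widths are $3|S|+4$ and $2$, and their bit lengths are $O(|S|\log N)$ and $O(|H|\log N)$, respectively.

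Every superset of $S$ satisfies $A$, so Lemma 4 gives $\Sigma_A\models\Sigma_S$. If $E\models\Sigma_H$, then $Y(E)$ misses $H$ and does not satisfy $B$. So Lemma 4 also gives $\Sigma_H\models\Sigma_B$.

Deleting the facts $\mathrm{Item}(1,u,u)$ with $u\in H$ shows that $\mathcal I_{\mathcal R}(\Sigma_H,D)\le|H|$.

For $t\in[N]$, let $E_t$ consist of the kit for block $t$, the facts $\mathrm{Link}(t,1,c,c,u)$ of $D$ with $c\in S$, and the corresponding facts $\mathrm{Item}(1,u,u)$. Each $E_t$ violates $\Sigma_S$, and each fact belongs to at most $|S|$ of these $N$ sets. Hence $\mathcal I_{\mathcal R}(\Sigma_S,D)\ge N/|S|$.

Apply Proposition 2 with $\gamma$ equal to (G1) and $D_0=\{\mathrm{Gate}(0,1,0,0)\}$. The resulting constants depend only on $\mathcal I$. By monotonicity,
$$\mathcal I(\Sigma_A,D)\ge\mathcal I(\Sigma_S,D)\ge\frac{c_1N}{\delta(\Sigma_S)\,|S|},\qquad \mathcal I(\Sigma_B,D)\le\mathcal I(\Sigma_H,D)\le c_2\,\delta(\Sigma_H)\,|H|.$$
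By (Yes), the algorithm therefore accepts whenever
$$\delta(\Sigma_S)\,\delta(\Sigma_H)<\frac{c_1}{c_2}\cdot\frac{2^{\ell/2}}{3k^2\lambda^2}.\tag{$*$}$$

**Choosing $\ell$.** For part 1, use the narrow variant and (D1). We may assume that $f$ is nondecreasing. The left side of $(*)$ is then at most $f(3k+4)^2$. So $(*)$ holds for all $\ell$ above a threshold $\ell_0(k)$, which is computable if $f$ is.

For part 2, fix $k$ and use the short variant and (D2). Now $|S|$, $|H|$ and $\log N$ are $O(\ell)$, so $\Sigma_S$ and $\Sigma_H$ have bit length $O(\ell^2)$. The left side of $(*)$ is $2^{o(\ell)}$, and again $(*)$ holds above a threshold $\ell_0(k)$.

Choose the least even $\ell\ge\max\{2,\ell_0(k),(\log_2m)/k\}$. Then $n$ is at most $m$ times a function of $k$. Consequently, for every fixed $k$, we decide $k$-satisfiability of formulas in time $O(m^e)$, where the exponent $e$ is independent of $k$. In part 1 with computable $f$, this is a single FPT algorithm, so FPT = W[2].

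**Refuting ETH.** Given a 3CNF formula $\varphi$ with $v$ variables, split the variables into $k$ groups of size at most $\lceil v/k\rceil$. Introduce a label for each assignment to each group. Let $C$ require a label from every group and, for every clause of $\varphi$, a label whose assignment satisfies that clause.

A satisfying set of at most $k$ labels has exactly one label per group. So $C$ is $k$-satisfiable if and only if $\varphi$ is satisfiable. As $m\le2^{v/k}v^{O(1)}$, we solve 3SAT in time $2^{ev/k}v^{O(1)}$ for every fixed $k$. This contradicts ETH. ∎

**Remark.** Theorem 1 also holds for unit-cost attribute updates, alone or together with deletions and insertions. Setting $\mathsf{On}$ to $0$ repairs $D_0$ with respect to $\Sigma_S$ and $\Sigma_H$, so the proof of Proposition 2 applies to these two sets. The same update replaces each of the $|H|$ deletions above. Every repair for $\Sigma_S$ must still change or delete a fact of each $E_t$.

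## B Proof of Theorem 2

We start by showing that a failed entailment has a counterexample with a short description.

**Lemma 5.** *There are an integer $c\ge1$ and databases $T_1,T_2,\dots$, with $T_j$ computable in time polynomial in $j$, such that the following holds. If $\Sigma\not\models\sigma$, then some $T_j$ with $j\le2^{c(\|\Sigma\|+\|\sigma\|)}$ satisfies $\Sigma$ and violates $\sigma$.*

*Proof.* Let $b=\|\Sigma\|+\|\sigma\|$ and $d=w(\sigma)$. Take a database that satisfies $\Sigma$ and violates $\sigma$, and keep only the image of one match of $\sigma$. The result is still a counterexample, and it has $O(d)$ cells.

Let $K$ consist of $0$ and the constants of $\Sigma$ and $\sigma$. Leave the members of $K$ unchanged. Replace the other values that lie above some $a\in K$, and below the next member of $K$ if there is one, by $a+1,a+2,\dots$, in order. Treat the values below $\min K$ symmetrically. This preserves all comparisons, and every value is now within $O(d)$ of a member of $K$.

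Describe the database by listing $K$, then the relation of each fact and, for each cell, a position in the list and an offset. This takes $O(b+d\log b)$ bits. That is $O(b)$, because $d\log d=O(b)$ and $d\log(b/d)=O(b)$. Let $T_j$ be the database described by the bits of $j$ after its leading one, or the empty database if they form no description. ∎

Let $\mathrm{cap}(\Sigma,\sigma)$ be the least $j$ such that $T_j$ satisfies $\Sigma$ and violates $\sigma$, or $\infty$ if there is none. Thus the cap is infinite if $\Sigma\models\sigma$, and at most $2^{c(\|\Sigma\|+\|\sigma\|)}$ otherwise.

Put $\omega(\sigma)=2^{-(c+2)\|\sigma\|}$. At most $2^b$ DCs have length $b$, so
$$\sum_\sigma\omega(\sigma)\,2^{c\|\sigma\|}\le1.\tag{1}$$

Define $\mathcal I_{\mathsf{cap}}(\Sigma,D)=0$ if $D\models\Sigma$. Otherwise, let $P=\mathcal I_{\mathsf{pre}}(\Sigma,D)$ and define
$$\mathcal I_{\mathsf{cap}}(\Sigma,D)=\frac{P}{P+1}+\sum_{\substack{\sigma\text{ acyclic}\\2^{\|\sigma\|}\le|D|}}\omega(\sigma)\,\min\{\mathcal I_{\mathsf{match}}(\{\sigma\},D),\ \mathrm{cap}(\Sigma,\sigma)\}.$$

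**Tractability.** The sum has at most $2|D|$ terms. Since $\mathcal I_{\mathsf{match}}\le|D|$, each minimum is determined by testing only $T_1,\dots,T_{|D|}$. The rest follows from Proposition 1.

**Monotonicity.** If $\Sigma'\models\Sigma$, then every $T_j$ that satisfies $\Sigma'$ satisfies $\Sigma$. So no cap decreases when we pass from $\Sigma$ to $\Sigma'$. Neither does $P$, and an inconsistent database remains inconsistent.

**An upper bound on drops.** Let $D$ be inconsistent, as otherwise every drop is zero.

Suppose first that $D-i$ is inconsistent. The term $P/(P+1)$ drops by at most $1$. A summand that remains in the sum drops by at most $\omega(\sigma)$, by Lemma 1. A summand that leaves the sum has $|D|=2^{\|\sigma\|}$, so it was at most $\omega(\sigma)2^{\|\sigma\|}$. By (1), the total drop is at most $2$.

Now suppose that $D-i$ is consistent. If $\Sigma\models\sigma$, then $D-i\models\sigma$, and Lemma 1 gives $\mathcal I_{\mathsf{match}}(\{\sigma\},D)\le1$. For every other $\sigma$, the cap is at most $2^{c(\|\Sigma\|+\|\sigma\|)}$. By (1), $\mathcal I_{\mathsf{cap}}(\Sigma,D)\le1+2^{c\|\Sigma\|}$.

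In both cases, the drop is at most $2^{c\|\Sigma\|+1}$.

**A lower bound on the best drop.** No deletion increases any term. Let $D$ violate $\sigma\in\Sigma$.

If $|D|\ge2^{\|\sigma\|}$, then $\sigma$ occurs in the sum with an infinite cap. By Lemma 1, some deletion reduces its summand by at least $\omega(\sigma)/w(\sigma)\ge2^{-(c+3)\|\Sigma\|}$. This remains true if the deletion makes the summand disappear.

Otherwise, $P+1\le2^{\|\sigma\|}$. Deleting the last fact reduces $P/(P+1)$ by $1/(P(P+1))\ge4^{-\|\Sigma\|}$.

Hence $\mathcal I_{\mathsf{cap}}$ is rational with constant $2^{(2c+3)\|\Sigma\|+1}$. ∎

## C Proof of Theorem 3

**From 2 to 1.** Over the schema of Appendix A, consider the class that consists of all acyclic sets and all sets $\Lambda\cup\{\alpha_F\}$ and $\Lambda\cup\{\beta_F\}$, for every $N$ and every circuit $F$.

This class is checkable. For a set that is not acyclic, read $N$ and $F$ from its syntax and test $\Lambda$. If $\Lambda$ holds, apply Lemma 4, which requires evaluating $F$ at most once for each block in the database.

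Lemmas 2–4 hold for circuits. So the reduction for part 1 of Theorem 1, applied to a measure for this class, decides $k$-satisfiability of circuits in FPT time. Hence FPT = W[P].

**From 1 to 2.** Fix a checkable class. Let $L_k(\Sigma,D)$ be the value of the linear program whose violations are the inconsistent subsets of $D$ with at most $k$ facts. This is a violation scheme of width $k$, and $L_k$ is monotone in $\Sigma$.

Its separation problem asks, given $\Sigma$, $D$, $k$ and rational weights, whether some inconsistent subset of at most $k$ facts has weight below $1$. A machine can guess the subset with $O(k\log|D|)$ bits and verify it in polynomial time. So the problem is in W[P] [15], and by assumption it is in FPT. A witness can be found by discarding facts as long as the answer stays positive.

By the ellipsoid method [16], $L_k$ is computable in time $g(k)\cdot(\|\Sigma\|+\|D\|)^{O(1)}$. We may take $g$ to be integer-valued, strictly increasing and time-constructible, with $g(k)\ge k$. With $P=\mathcal I_{\mathsf{pre}}(\Sigma,D)$, define
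$$\mathcal I(\Sigma,D)=\frac{P}{P+1}+\sum_{k\ge1:\ g(k)\le|D|}\frac{L_k(\Sigma,D)}{2^k\,g(k)}.$$
This measure is computable in polynomial time, monotone, and zero on consistent databases. No deletion increases any of its terms.

A deletion reduces the $k$th summand by at most $2^{-k}$. If the summand remains in the sum, this follows from Lemma 1. If it leaves, then $L_k\le|D|=g(k)$. So every drop is at most $2$.

Let $D$ be inconsistent and $d=w(\Sigma)$. Then $D$ has an inconsistent subset of at most $d$ facts. If $|D|\ge g(d)$, Lemma 1 applied to $L_d$ gives a drop of at least $1/(d\,2^dg(d))$. Otherwise $P+1\le g(d)$, and deleting the last fact gives a drop of at least $1/g(d)^2$.

Hence $\mathcal I$ is rational with constant $2\max\{d\,2^dg(d),\,g(d)^2\}$, which is a computable function of the width. ∎
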